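# Bias-Robust Bayesian Optimization via Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of an adversarial additive bias in bandit optimization. For any bounded, time-invariant class of bias sequences, the bias does no more harm than white noise whose standard deviation is the *volume per round* of the class. A single learner achieves this for all classes, without knowing the class or the noise level. It ranks each observation within the predictive distribution of a universal code, which turns compression of the bias into comparisons between actions. We prove a matching lower bound for every convex class that admits perturbations at the noise level. The two bounds agree up to universal constants for two actions, and up to logarithmic factors for $K$ actions and for Matérn kernels.

## 1. Introduction

Bayesian optimization is often run on instruments whose readings drift, oscillate or jump for reasons unrelated to the input. Kirschner and Krause (2021) model this by

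$$y_t=f(x_t)+b_t+\epsilon_t, \tag{1}$$

where $f$ is the objective, $\epsilon_t$ is $\sigma^2$-sub-Gaussian noise, and an adversary picks $b_t$ before seeing $x_t$. They give two reductions to dueling bandits. The first assumes $|b_t|\le C_{\max}$ and has effective noise level $C_{\max}+\sigma$. The second assumes $|b_t-b_{t-1}|\le D_{\max}$ and a delayed adversary, and has noise level $D_{\max}+\sigma$. The learner must know the relevant bound, and they ask whether this can be avoided.

Amplitude and speed are only two ways of restricting a sequence. A bias can be large and fast and still be harmless. This raises a more basic question: *which property of the bias determines the regret?*

We show that the answer is volume. Let $\mathcal B$ be the set of sequences available to the adversary, and let $\mathcal B_L\subset\mathbb R^L$ be the set of their windows of length $L$. Define

$$\rho=\rho_\sigma(\mathcal B)=\lim_{L\to\infty}\operatorname{vol}\big(\mathcal B_L+[-\sigma,\sigma]^L\big)^{1/L}. \tag{2}$$

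Up to an additive constant, $\log_2(\rho/\sigma)$ is the number of bits per round needed to describe the bias to within the noise level.

**Contributions.** First, we give a reduction that turns any probabilistic model of the bias into a comparison procedure. Its validity does not depend on the model, and its speed depends only on the code length that the model assigns to the realized sequence (Lemma 1).

Second, we obtain one learner whose effective noise level is $O(\rho)$ for every class $\mathcal B$ and every $\sigma$ (Theorem 1).

Third, we prove that no learner does better, even one that knows $\mathcal B$, whenever $\mathcal B$ is convex and contains all sequences bounded by $\sigma$ (Theorem 2). For such classes, the minimax regret with $K$ actions satisfies

$$c\,\rho\sqrt{Kn}\;\le\; R_n^*\;\le\; C\rho\sqrt{Kn\log K}$$

for all large $n$, with universal constants. The main step shows that every such class supports a process whose conditional Fisher information is $O(\rho^{-2})$ in every round.

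### 1.1 Motivating Examples

We evaluate (2) in four cases.

**Bounded Amplitude and Speed.** Suppose $|b_t|\le C_{\max}$ and $|b_t-b_{t-1}|\le D_{\max}$. Integrating one coordinate at a time gives $\rho\asymp\min(C_{\max},D_{\max})+\sigma$. Both noise levels of Kirschner and Krause are therefore instances of (2).

**Recalibration.** Suppose the bias is bounded and has total variation at most $DW$ over any $W$ consecutive steps. A single jump can have size $DW$. However, the increments in a window lie in an $\ell_1$-ball, and the ball of radius $r$ in $\mathbb R^W$ has volume $(2r)^W/W!$. Hence $\rho\le 2e(D+2\sigma)$ for every $W$.

**Filtered Disturbances.** Let $P(z)=\sum_jp_jz^j$ be a real polynomial without zeros on the unit circle. Let $\mathcal B$ consist of the bounded sequences with $|\sum_jp_jb_{t-j}|\le D$ for all $t$, and suppose $\sigma\le D/\sum_j|p_j|$. Up to boundary terms, $\mathcal B_L$ is the preimage of a cube under a circulant matrix. Its determinant gives

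$$\rho\asymp D\exp\Big(-\frac1{2\pi}\int_0^{2\pi}\log|P(e^{i\omega})|\,d\omega\Big).$$

The optimal regret is thus governed by the geometric mean of the frequency response.

**Hidden Dynamics.** Let $b_t$ be a continuous observable of an unknown homeomorphism of a compact metric space, with topological entropy $h_{\rm top}$. By the definition of entropy, $e^{L(h_{\rm top}+o(1))}$ cubes of any fixed radius cover $\mathcal B_L$. Hence $\rho\le2\sigma e^{h_{\rm top}}$, whatever the amplitude. In particular, quasi-periodic interference changes the leading term of the regret by at most a universal factor.

### 1.2 Related Work

The linear case of (1) goes back to Greenewald et al. (2017) and Krishnamurthy et al. (2018). Kim et al. (2025) obtain regret $\tilde O(\sqrt{dn\log K})$, and Kim (2026) studies best-arm identification. These works assume a bounded bias and optimize the dependence on the objective. We characterize the dependence on the bias.

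Bounds for predictable sequences (Rakhlin and Sridharan, 2013; Wei and Luo, 2018) scale with cumulative prediction errors or path lengths. Abélès et al. (2025) treat dependent noise through mixing conditions. Corruptions that depend on the current action (Bogunovic et al., 2020) form a different model.

Inverting a randomization test on the ranks of adjusted responses is classical (Rosenbaum, 2002), as is the sequential rank transform (Rosenblatt, 1952). The closest analogue of our upper bound that we know is in communication. There, Lomnitz and Feder (2013) relate achievable rates over modulo-additive channels to the compressibility (Ziv and Lempel, 1978) of an individual noise sequence.

Our elimination scheme and confidence levels follow Auer and Ortner (2010) and Audibert and Bubeck (2009). Local polynomials were used for smooth bandits by Liu et al. (2021). The lower bound uses the usual bump functions (Bull, 2011; Scarlett et al., 2017; Cai and Scarlett, 2021) and a case of the reverse hypercontractive inequality of Borell (1982).

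## 2. Setting

Let $\mathcal F$ be a known class of functions $f:\mathcal X\to[-1,1]$, each with a maximizer $x^*$. A *bias class* is a nonempty set $\mathcal B\subset\mathbb R^{\mathbb Z}$ that is uniformly bounded, closed under pointwise limits and invariant under time shifts. Its projection onto $L$ consecutive coordinates is $\mathcal B_L$. Round $t$ proceeds as follows.

1. The adversary chooses $b_t$ such that $(b_1,\dots,b_t)\in\mathcal B_t$. It may use $f$, all earlier actions and observations, and private randomness.
2. The noise $\epsilon_t$ is drawn. Given everything so far, it is $\sigma^2$-sub-Gaussian, where $\sigma>0$.
3. The learner, who sees neither $b_t$ nor $\epsilon_t$, chooses $x_t$ using fresh randomness and observes (1).

This order means that the law of the noise does not depend on the current action, as in the usual Gaussian model. We use this property.

The regret is $R_n=\sum_{t\le n}(f(x^*)-f(x_t))$. We write $R_n^*$ for its minimax expected value when $\mathcal B$ and $\sigma$ are known. Our learner knows only $\mathcal F$ and $n$. For the analysis, the interaction continues beyond round $n$.

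The volumes in (2) are submultiplicative in $L$. Hence the limit exists and equals the infimum over $L$, and $\rho\ge2\sigma$. We write $\operatorname{osc}_A g=\sup_Ag-\inf_Ag$. The letters $c,C$ denote positive universal constants.

## 3. Reduction to Rank Duels

We want to estimate $\Delta=f(x)-f(x')$ at resolution $\eta$, given that $|\Delta|\le R$. Number the rounds from the start of the duel. As in the one-point reduction of Kirschner and Krause, we draw a uniform sign $s_t$, and evaluate $x$ if $s_t=1$ and $x'$ otherwise. Then

$$y_t=z_t+s_t\Delta/2,\qquad z_t=\tfrac12\big(f(x)+f(x')\big)+b_t+\epsilon_t .$$

Their feedback is $2s_ty_t$. We replace $y_t$ by its rank under a model of $z$.

**Rank Feedback.** Let $\mu$ be any probability distribution on real sequences, which we call the prior. Adding independent Laplace variables of scale $\eta$ to a sample from $\mu$ gives the joint densities

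$$q(z_{1:m})=(2\eta)^{-m}\,\mathbb E_{v\sim\mu}\,e^{-\|z_{1:m}-v_{1:m}\|_1/\eta}.$$

Note that $\log q$ is $(1/\eta)$-Lipschitz in the $\ell_1$-norm. Let $q(\cdot\mid z_{<t})$ and $F(\cdot\mid z_{<t})$ be the conditional densities and distribution functions. The *perplexity* of a sequence is

$$N_\eta(z_{1:m})=\frac{q(z_{1:m})^{-1/m}}{2\eta}=\Big(\mathbb E_{v\sim\mu}\,e^{-\|z_{1:m}-v_{1:m}\|_1/\eta}\Big)^{-1/m}.$$

It is non-increasing in $\eta$.

Let $\Theta=\eta\mathbb Z\cap[-R-2\eta,R+2\eta]$. For each candidate $\theta\in\Theta$, define

$$z_t^\theta=y_t-s_t\theta/2,\qquad o_t^\theta=s_t\big(2F(z_t^\theta\mid z_{<t}^\theta)-1\big)\in[-1,1].$$

> **Algorithm 1: RankDuel$(x,x',R,\eta)$**
>
> For $k=1,2,4,\dots$:
> 1. Continue the randomized evaluations until there are $k$ in total.
> 2. Set $\iota_k=\log(e+|\Theta|n/k)$ and $M_k(\theta)=\sum_{t\le k}o_t^\theta$.
> 3. If some pair $\theta,\theta+3\eta\in\Theta$ has $M_k(\theta)\ge\sqrt{2k\iota_k}$ and $M_k(\theta+3\eta)\le-\sqrt{2k\iota_k}$, return $\theta+3\eta/2$.

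The next lemma places no constraint on the bias sequence and does not assume that the prior is correct.

**Lemma 1.** *Let $|\Delta|\le R$ and let $m$ be a power of two. Given the history before the duel, both of the following hold with probability at least $1-4m/n$.*

*(a) If the duel stops within $m$ rounds, its output is within $3\eta/2$ of $\Delta$.*

*(b) If the duel reaches round $m$ and $m\ge648\,N_\eta(z_{1:m})^2\,\iota_m$, it stops in that round.*

*Proof.* Put $a=(\Delta-\theta)/2$, so that $z_t^\theta=z_t+s_ta$. The sign $s_t$ is independent of the past and of $z_t$. Given these, the mean of $o_t^\theta$ is

$$\bar o_t^\theta=F(z_t+a\mid z_{<t}^\theta)-F(z_t-a\mid z_{<t}^\theta),$$

which has the sign of $\Delta-\theta$. Apply the Azuma–Hoeffding inequality to the stopped sums. We get

$$\Big|M_k(\theta)-\sum_{t\le k}\bar o_t^\theta\Big|<\sqrt{2k\iota_k} \tag{3}$$

for all $\theta\in\Theta$ and all powers of two $k\le m$ that the duel reaches, except with probability $\sum_k2|\Theta|e^{-\iota_k}\le4m/n$. Under (3), the stopping condition implies $\theta<\Delta<\theta+3\eta$. This proves (a).

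For (b), take $\theta\in\Theta$ with $\Delta-\theta\in[\eta,2\eta)$. Then $\bar o_t^\theta$ is the predictive probability of an interval of length at least $\eta$. Whatever the value of $s_t$, one endpoint of this interval is $z_t^\theta$. The Lipschitz property gives

$$\bar o_t^\theta\ge(1-e^{-1})\,\eta\,q(z_t^\theta\mid z_{<t}^\theta).$$

We now use the inequality of arithmetic and geometric means, followed by $\|z^\theta_{1:m}-z_{1:m}\|_1\le m\eta$:

$$\sum_{t\le m}\bar o_t^\theta\;\ge\;(1-e^{-1})\,\eta\, m\,q(z^\theta_{1:m})^{1/m}\;\ge\;\frac{1-e^{-1}}{2e}\cdot\frac{m}{N_\eta(z_{1:m})}\;\ge\;\frac m{9N_\eta(z_{1:m})}. \tag{4}$$

Under the condition in (b), this is at least $2\sqrt{2m\iota_m}$. By (3), $M_m(\theta)\ge\sqrt{2m\iota_m}$. Since $\theta+3\eta-\Delta\in(\eta,2\eta]$, the same argument gives $M_m(\theta+3\eta)\le-\sqrt{2m\iota_m}$. ∎

**A Universal Prior.** A *dictionary* $\mathcal D=(L,\tau,V)$ consists of a power of two $L$, a rational $\tau>0$ and a finite nonempty set $V\subset\mathbb Q^L$. To sample from $\mu_{\mathcal D}$, concatenate independent uniform words from $V$ and add independent Laplace variables of scale $\tau$. There are countably many dictionaries. Fix positive weights $w_{\mathcal D}$ that sum to one, and from now on let

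$$\mu=\sum_{\mathcal D}w_{\mathcal D}\,\mu_{\mathcal D}.$$

**Lemma 2.** *For every bias class $\mathcal B$ and $\sigma>0$, there is an $m_0$ with the following property. Let $m\ge m_0$ be a power of two, and let $z=b+\kappa\mathbf 1+\epsilon$ with $b\in\mathcal B_m$, $|\kappa|\le1$ and $\|\epsilon\|_1\le3\sigma m$. Then, for every $\eta>0$,*

$$N_\eta(z)\le\frac{2e^8\rho}{\min(\eta,\sigma)} .$$

*Proof.* Choose a power of two $L$ such that

$$(1+2/\sigma)\operatorname{vol}\big(\mathcal B_L+[-\sigma,\sigma]^L\big)\le(2\rho)^L. \tag{5}$$

Take a maximal subset of $\mathcal B_L$ whose pairwise $\ell_\infty$-distances exceed $2\sigma$. It is a $2\sigma$-cover, and the cubes of radius $\sigma$ around its points are disjoint. Translate its points by the constants in a $(\sigma/2)$-cover of $[-1,1]$ of size at most $1+2/\sigma$. Then move each point by at most $\sigma/2$ to make it rational. This gives a $3\sigma$-cover $V$ of $\mathcal B_L+[-1,1]\mathbf 1$, and (5) shows that $|V|\le(\rho/\sigma)^L$.

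Pick a rational $\tau\in[\sigma,2\sigma]$. Set $\mathcal D=(L,\tau,V)$ and

$$m_0=\max\{L,\log(1/w_{\mathcal D})\}. \tag{6}$$

Let $p$ be the density of the first $m$ coordinates under $\mu_{\mathcal D}$. By shift invariance, some concatenation of words lies within $\ell_1$-distance $6\sigma m$ of $z$. Hence

$$p(z)\ge(\sigma/\rho)^m(2\tau)^{-m}e^{-6m}\ge(4e^6\rho)^{-m}.$$

Let $\eta\le\sigma$, and let $\zeta$ have independent standard Laplace coordinates. Since $\log p$ is $(1/\tau)$-Lipschitz, Jensen's inequality gives

$$q(z)\ge w_{\mathcal D}\,\mathbb E\,p(z-\eta\zeta)\ge w_{\mathcal D}\,p(z)\,e^{-m}\ge(4e^8\rho)^{-m}.$$

This is the claim for $\eta\le\sigma$. The case $\eta>\sigma$ follows by monotonicity. ∎

## 4. Elimination with Rank Duels

Rank duels estimate differences between a few points. We extend these estimates to the remaining actions by interpolation.

**Designs.** Let $K(\varepsilon),\Lambda(\varepsilon)\ge1$ be non-increasing functions. We say that $\mathcal F$ *has $(K,\Lambda)$-designs* if, for every $\varepsilon\in(0,1/4]$ and every nonempty $A\subset\mathcal X$, there is a nonempty $S\subset A$ with $|S|\le K(\varepsilon)$ and

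$$\operatorname{osc}_A(f-g)\le\Lambda(\varepsilon)\operatorname{osc}_S(f-g)+\varepsilon\qquad\text{for all }f,g\in\mathcal F. \tag{7}$$

We verify this in three cases. In the last two, $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space (RKHS) with $k(x,x)\le1$. We write $\psi=f-g-\kappa$, where $\kappa$ is the midpoint of the range of $f-g$ on $S$. Thus $\max_S|\psi|=\frac12\operatorname{osc}_S(f-g)$.

*Finite action sets.* Take $S=A$. Then $K=|\mathcal X|$ and $\Lambda=1$.

*Matérn kernels.* On $[0,1]^d$, the RKHS of smoothness $\nu$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (Wendland, 2005). By the Bramble–Hilbert lemma (Dupont and Scott, 1980), on each cube of side $r$ the function $\psi$ is uniformly within $O(r^\nu)$ of a polynomial. These polynomials lie in a space of fixed dimension $p=p(\nu,d)$.

Partition the domain into such cubes. In each cube $Q$ that meets $A$, take a 2-approximate barycentric spanner of the polynomial features of $A\cap Q$ (Awerbuch and Kleinberg, 2008). This is a set of at most $p$ points whose features express all the others with coefficients in $[-2,2]$. The union $S$ of these sets satisfies

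$$\sup_A|\psi|\le2p\max_S|\psi|+O(r^\nu).$$

Hence $K(\varepsilon)=O(\varepsilon^{-d/\nu})$ and $\Lambda=2p$.

*General kernels.* Let $k$ be continuous on a compact set. Let $\phi$ be the feature map of $k+1$, and let

$$\Sigma=(\varepsilon/6)^2I+\sum_{x\in S}\phi(x)\phi(x)^\top.$$

Starting from $S=\emptyset$, add a point of $A$ to $S$ as long as one has $\|\phi(x)\|_{\Sigma^{-1}}>1$. Each addition at least doubles $\det(I+36\varepsilon^{-2}G_S)$, where $G_S$ is the Gram matrix of $k+1$. So $|S|\le\Gamma(\varepsilon)$, the largest $j$ for which some $j$ points make this determinant at least $2^j$.

The norm of $\psi$ in the RKHS of $k+1$ is at most 3. At termination, therefore,

$$\sup_A|\psi|\le\|\psi\|_\Sigma\le\varepsilon/2+\sqrt{|S|}\max_S|\psi|.$$

Hence $K=\Gamma$ and $\Lambda=\sqrt\Gamma$. The quantity $\Gamma(\varepsilon)$ is a version of the information gain. It is $O(d\log(d/\varepsilon))$ for the linear kernel and polylogarithmic in $1/\varepsilon$ for the RBF kernel.

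> **Algorithm 2: Elimination with Rank Duels**
>
> Set $A_1=\mathcal X$. For $\ell=1,2,\dots$:
> 1. Set $\varepsilon_\ell=2^{-\ell-1}$ and $\eta_\ell=\varepsilon_\ell/(6\Lambda(\varepsilon_\ell))$.
> 2. Choose a design $S\subset A_\ell$ for accuracy $\varepsilon_\ell$, and a point $x_0\in S$.
> 3. For each $x\in S$, set $\hat\Delta(x)=\text{RankDuel}(x,x_0,8\varepsilon_\ell,\eta_\ell)$.
> 4. Find $g\in\mathcal F$ with $|g(x)-g(x_0)-\hat\Delta(x)|\le3\eta_\ell/2$ for all $x\in S$.
> 5. Set $A_{\ell+1}=\{x\in A_\ell:g(x)\ge\sup_{A_\ell}g-2\varepsilon_\ell\}$. If there is no such $g$, set $A_{\ell+1}=A_\ell$.

**Computational Complexity.** Each round evaluates $O(\Lambda)$ predictive distribution functions. A sampler for the predictive distribution also suffices. Indeed, the sign of $z_t^\theta$ minus a predictive sample is an unbiased estimate of $2F-1$, and the proof of Lemma 1 is unchanged. We make no efficiency claim for the universal prior.

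### 4.1 Regret Bounds

**Theorem 1.** *Suppose $\mathcal F$ has $(K,\Lambda)$-designs. For every bias class $\mathcal B$, every $\sigma>0$, every $f\in\mathcal F$, every adversary and every $\varepsilon\in(0,1/4]$, Algorithm 2 satisfies*

$$\mathbb E R_n\le C\left[n\varepsilon+\frac{K\Lambda^2\rho^2}{\varepsilon}\log\Big(e+\frac{n\varepsilon^2}{\rho^2}\Big)+K\Big(m_0+\frac{\rho^2}{\sigma^2}\log(e+\Lambda n)\Big)\right].$$

*Here $K=K(\varepsilon)$, $\Lambda=\Lambda(\varepsilon)$ and $\rho=\rho_\sigma(\mathcal B)$. The number $m_0$ is given by (6) and does not depend on $n$ or $\mathcal F$.*

The first two terms are those of elimination under white noise of standard deviation $\rho$. All other properties of the bias enter only through the last term, which is of lower order in the following cases.

**Corollary 1.** *For every $\mathcal B$ and $\sigma$, and all $n\ge n_0(\mathcal B,\sigma,\mathcal F)$, Algorithm 2 satisfies:*

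*(i) For $K\ge2$ actions, $\mathbb ER_n\le C\rho\sqrt{Kn\log K}$.*

*(ii) For a Matérn kernel, $\mathbb ER_n\le C_k\,n\,(\rho^2\log n/n)^{\nu/(2\nu+d)}$, where $C_k$ depends only on the kernel and $d$.*

*(iii) For a general kernel, $\mathbb ER_n\le C\rho\,\Gamma\sqrt{n\log(e\Gamma)}$, where $\Gamma=\Gamma(1/n)$.*

These follow by taking $\varepsilon$ equal to $\rho\sqrt{K\log K/n}$, $(\rho^2\log n/n)^{\nu/(2\nu+d)}$ and $\rho\Gamma\sqrt{\log(e\Gamma)/n}$, respectively. If this value exceeds $1/4$, the bound is trivial.

For an arbitrary class, $m_0$ can be very large. It is small when (5) holds for short windows and the prior gives the corresponding dictionary a reasonable weight. Moreover, all proofs so far remain valid with any upper bound in place of $\rho$.

For the first example of Section 1.1, with the upper bound $2D_{\max}+4\sigma$, condition (5) holds once $2^L\ge(1+2/\sigma)(1+C_{\max}/\sigma)$. Give the dictionaries for dyadic values of $(C_{\max},D_{\max},\sigma)$ weights that decay polynomially in the exponents. Then $m_0$ is logarithmic in these parameters, and none of them needs to be known. In particular, $C_{\max}$ may grow polynomially with $n$, which covers unbounded drift.

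*Proof of Theorem 1.* Let $\ell^*$ be the last phase with $\varepsilon_\ell\ge\varepsilon$. Put $\Lambda_\ell=\Lambda(\varepsilon_\ell)$ and $N_\ell=2e^8\rho/\min(\eta_\ell,\sigma)$. The grid in phase $\ell$ has at most $101\Lambda_\ell$ points. Let $m_\ell$ be the smallest power of two with

$$m_\ell\ge\max\big\{m_0,\;648N_\ell^2\log(e+101\Lambda_\ell n/N_\ell^2)\big\}.$$

Since $m_\ell\ge N_\ell^2$, we have $m_\ell\ge648N_\ell^2\iota_{m_\ell}$. Call phase $\ell$ *successful* if each of its duels stops within $m_\ell$ rounds with error at most $3\eta_\ell/2$.

We first show by induction that, if all earlier phases are successful, then

$$x^*\in A_\ell\qquad\text{and}\qquad f(x^*)-f(x)\le8\varepsilon_\ell\ \text{ for all }x\in A_\ell. \tag{8}$$

This holds for $\ell=1$ because $|f|\le1$. If phase $\ell$ is also successful, then $f$ is feasible in step 4, and the chosen $g$ has $\operatorname{osc}_S(f-g)\le6\eta_\ell$. By (7), $\operatorname{osc}_{A_\ell}(f-g)\le2\varepsilon_\ell$. Hence $x^*$ survives, and every survivor has gap at most $4\varepsilon_\ell=8\varepsilon_{\ell+1}$.

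Next, we bound the probability of failure when (8) holds. The noise satisfies $\mathbb E[e^{|\epsilon_t|/\sigma}\mid\text{past}]\le2\sqrt e$. So the $m_\ell$ noise terms following the start of a duel have $\ell_1$-norm above $3\sigma m_\ell$ with probability at most

$$(2e^{-5/2})^{m_\ell}\le e^{-m_\ell}\le e^{-\iota_{m_\ell}}\le m_\ell/n.$$

Otherwise, Lemma 2 bounds the perplexity by $N_\ell$. By Lemma 1, the phase fails with probability at most $5Km_\ell/n$.

A phase that precedes the first failure costs at most $8\varepsilon_\ell Km_\ell$. If phase $\ell$ is the first to fail, the regret from its start is at most $8n\varepsilon_\ell$, because the active sets are nested. If all phases up to $\ell^*$ are successful, the remaining regret is at most $8n\varepsilon$. Therefore

$$\mathbb ER_n\le8n\varepsilon+48K\sum_{\ell\le\ell^*}\varepsilon_\ell m_\ell .$$

Distinguishing $\eta_\ell\le\sigma$ from $\eta_\ell>\sigma$ gives

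$$m_\ell\le C\left[m_0+\frac{\Lambda^2\rho^2}{\varepsilon_\ell^2}\log\Big(e+\frac{n\varepsilon_\ell^2}{\rho^2}\Big)+\frac{\rho^2}{\sigma^2}\log(e+\Lambda n)\right].$$

Finally, $\sum_\ell\varepsilon_\ell\le1$ and $\varepsilon_{\ell^*-j}\in[2^j\varepsilon,2^{j+1}\varepsilon)$. The latter implies

$$\sum_{\ell\le\ell^*}\frac1{\varepsilon_\ell}\log\Big(e+\frac{n\varepsilon_\ell^2}{\rho^2}\Big)\le\frac C\varepsilon\log\Big(e+\frac{n\varepsilon^2}{\rho^2}\Big),$$

and the claim follows. ∎

### 4.2 A Connection to Isoperimetry

The map $z\mapsto(F(z_t\mid z_{<t}))_t$ is the triangular transport of Rosenblatt (1952) and Knothe (1957). The determinant of its Jacobian is the likelihood of $z$, and the trace measures the signal in a duel. Inequality (4) compares the two, as does Gromov's (1986) proof of the isoperimetric inequality.

In statistical terms, (4) is a pathwise analogue of Stam's (1959) inequality: small entropy forces large Fisher information. For a given distribution the converse is false. The next section proves a converse when the distribution may be chosen on a convex class.

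## 5. Lower Bound

Throughout this section, $\mathcal B$ is a convex bias class that contains $[-\sigma,\sigma]^{\mathbb Z}$. Any convex class that contains zero acquires this property when the cube is added to it. This changes $\rho$ by at most a factor of two.

**Theorem 2.** *Suppose $\mathcal F$ contains $J\ge2$ nonnegative functions with disjoint supports and common maximum $\varepsilon$, where*

$$\varepsilon\le\min\Big\{\frac\sigma8,\;\frac{\rho}{2400}\sqrt{\frac Jn}\Big\}.$$

*Then $R_n^*\ge n\varepsilon/22$.*

For $K$ actions with $\mathcal F=[-1,1]^K$, take multiples of the indicator functions. For a Matérn kernel, a smooth bump of height $\varepsilon$ and width $r$ has norm $O(\varepsilon r^{-\nu})$, so we may take $J\asymp\varepsilon^{-d/\nu}$. Together with Corollary 1, this gives the characterization.

**Corollary 2.** *For all $n\ge n_0(\mathcal B,\sigma,\mathcal F)$, the minimax regret for $K\ge2$ actions satisfies*

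$$c\,\rho\sqrt{Kn}\le R_n^*\le C\rho\sqrt{Kn\log K}.$$

*For a Matérn kernel, with constants depending only on the kernel and $d$,*

$$c_k\,n\Big(\frac{\rho^2}n\Big)^{\frac\nu{2\nu+d}}\le R_n^*\le C_k\,n\Big(\frac{\rho^2\log n}n\Big)^{\frac\nu{2\nu+d}}.$$

*Algorithm 2 attains the upper bounds without knowing $\mathcal B$ or $\sigma$.*

Two examples explain the conditions on $\mathcal B$. Without convexity, the bias could lie near a long, coarse lattice, which has large volume but can be removed by rounding. Without the cube, consider $b_t=v_t+v_{t-1}$ with $|v_t|\le1$. This class has $\rho\ge2$, but its alternating sums are bounded. Alternating between two actions for $m$ rounds then estimates their difference with error $O(\sigma/\sqrt m+1/m)$.

The difficulty in proving Theorem 2 is that volume controls only the *geometric* mean of the adversary's freedom in each round. The learner's information is a sum of inverse squares, so a few rounds with little freedom could reveal everything. We remove such rounds by averaging, using the following case of reverse hypercontractivity.

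**Lemma 3.** *Let $\beta:[-1,1]^j\to(0,\infty)$ be affine in each coordinate. Let $\xi$ have independent symmetric coordinates in $[-\frac12,\frac12]$, and let $\omega$ be uniform on $\{-1,1\}^j$. Then*

$$\mathbb E\,\beta(\xi)^{-2}\le\exp\big(-2\,\mathbb E\log\beta(\omega)\big).$$

*Proof.* We use induction on $j$. The case $j=0$ is trivial. For $|a|<1$,

$$\mathbb E(1+a\xi_j)^{-2}=\sum_{i\ge0}(2i+1)a^{2i}\,\mathbb E\xi_j^{2i}\le\sum_{i\ge0}a^{2i}=\frac1{(1+a)(1-a)}.$$

Let $\beta_\pm$ be the restrictions of $\beta$ to last coordinate $\pm1$. Integrating over $\xi_j$ and applying Cauchy–Schwarz gives

$$\mathbb E\beta^{-2}\le\mathbb E\big[\beta_+^{-1}\beta_-^{-1}\big]\le\big(\mathbb E\beta_+^{-2}\;\mathbb E\beta_-^{-2}\big)^{1/2}.$$

Now apply the induction hypothesis to $\beta_+$ and $\beta_-$. ∎

**Lemma 4.** *For every $n$, there is a map $T:[-1,1]^n\to\mathcal B_n$ of the form*

$$T_t(u)=\alpha_t(u_{<t})+\beta_t(u_{<t})\,u_t,\qquad\beta_t>0,$$

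*such that $\mathbb E\,\beta_t(\xi_{<t})^{-2}\le144/\rho^2$ for every $t$ and every $\xi$ as in Lemma 3.*

*Proof.* We first spread the entropy evenly over time. By convexity, $\mathcal B_L+[-\sigma,\sigma]^L\subset2\mathcal B_L$. Hence $\operatorname{vol}(\mathcal B_L)\ge(\rho/2)^L$. Let $W$ be uniform on $\mathcal B_L$, where $L>n$. The conditional differential entropies $h_i=h(W_i\mid W_{<i})$ sum to at least $L\log(\rho/2)$. Each is at most $\log(2C_{\max})$, where $C_{\max}$ bounds the class.

Let $I$ be independent of $W$ and uniform on $\{0,\dots,L-n\}$. Put $Z=(W_{I+1},\dots,W_{I+n})\in\mathcal B_n$. Conditioning reduces entropy, so for each $t\le n$,

$$h(Z_t\mid Z_{<t})\ge\frac1{L-n+1}\sum_{i=0}^{L-n}h_{i+t}\ge\frac{L\log(\rho/2)-(n-1)\log(2C_{\max})}{L-n+1}.$$

Since $e/6<1/2$, we can fix $L$ so that the right side is at least $\log(e\rho/6)$.

Next, we keep one bit per round. Let $\mathrm{med}_t$ be a conditional median of $Z_t$ given $Z_{<t}$, and define

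$$\omega_t=\operatorname{sign}(Z_t-\mathrm{med}_t),\qquad D_t=\mathbb E\big[|Z_t-\mathrm{med}_t|\;\big|\;Z_{<t}\big].$$

A density with mean absolute deviation $D$ about some point has entropy at most $\log(2eD)$. Thus $\mathbb E\log D_t\ge\log(\rho/12)$.

The vector $Z$ has a density, so $\omega_t$ is a uniform sign given $Z_{<t}$. It follows that $\omega$ is uniform on $\{-1,1\}^n$ and that $\omega_{>t}$ is independent of $Z_{\le t}$. Set $T(\omega)=\mathbb E[Z\mid\omega]$, which lies in $\mathcal B_n$ by convexity. Its $t$-th coordinate depends only on $\omega_{\le t}$. It can therefore be written as $\alpha_t(\omega_{<t})+\beta_t(\omega_{<t})\omega_t$, with

$$\beta_t(\omega_{<t})=\mathbb E[Z_t\omega_t\mid\omega_{<t}]=\mathbb E[D_t\mid\omega_{<t}]>0.$$

Jensen's inequality gives $\mathbb E\log\beta_t(\omega_{<t})\ge\log(\rho/12)$.

Finally, extend $T$, $\alpha_t$ and $\beta_t$ to the solid cube, affinely in each coordinate. The value at $u$ is the average of the vertex values under independent signs with means $u$. Hence $T(u)\in\mathcal B_n$ and $\beta_t>0$, and the triangular form is preserved. Lemma 3 completes the proof. ∎

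*Proof of Theorem 2.* Let $f_1,\dots,f_J$ be the given functions, and let $f_0=0$. We take $\epsilon_t=0$. Let $\xi_t$ be independent with density $\chi(v)=2\cos^2(\pi v)$ on $[-\frac12,\frac12]$, the density of least Fisher information on that interval (Bickel, 1981).

*The adversary.* Under the objective $f_i$, define recursively

$$a_t=\tfrac12\alpha_t(u_{<t}),\qquad\gamma_t=\tfrac12\beta_t(u_{<t})+\tfrac\sigma4,\qquad b_t=a_t+\gamma_t\xi_t,\qquad u_t=\xi_t+\frac{f_i(x_t)}{\gamma_t}.$$

The bias $b_t$ is fixed before $x_t$ is chosen. Since $\varepsilon\le\sigma/8$, we have $|u_t|\le1$. Moreover,

$$b_t=\tfrac12T_t(u)+\tfrac12\big(\tfrac\sigma2u_t-2f_i(x_t)\big).$$

Thus $b_{1:n}$ is the midpoint of a point of $\mathcal B_n$ and a point of $[-\sigma,\sigma]^n$, and the adversary is admissible.

*The information.* We have $y_t=a_t+\gamma_tu_t$. Hence $a_t$ and $\gamma_t$ are functions of $y_{<t}$, and these functions do not depend on $i$. Let $\mathbb P_i$ be the law of the actions and observations under $f_i$. Given the observed past and $x_t$, the density of $y_t$ is

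$$p_{i,t}(y)=\gamma_t^{-1}\chi\big((y-a_t-f_i(x_t))/\gamma_t\big).$$

The derivative of $\sqrt\chi$ has squared $L^2$-norm $\pi^2$. Therefore

$$H_{i,t}:=\frac12\int\big(\sqrt{p_{i,t}}-\sqrt{p_{0,t}}\big)^2\le\frac{\pi^2f_i(x_t)^2}{2\gamma_t^2}.$$

Under $\mathbb P_0$ we have $u=\xi$, so Lemma 4 gives $\mathbb E_0\gamma_t^{-2}\le576/\rho^2$. Put $\delta_i=\mathbb E_0\sum_{t\le n}H_{i,t}$. Since the supports are disjoint,

$$\sum_{i=1}^J\delta_i\le2880\,n\varepsilon^2/\rho^2\le J/2000.$$

Let $E_i$ be the event that at most $n/2$ actions lie in the support of $f_i$. The complements of these events are disjoint, so at least $J-1\ge J/2$ indices have $\mathbb P_0(E_i)\ge1/2$. One of these indices has $\delta_i\le10^{-3}$. Fix it.

*Change of measure.* Let $r_t=\sqrt{p_{i,t}(y_t)/p_{0,t}(y_t)}-1$. Under $\mathbb P_0$, its conditional mean is $-H_{i,t}$ and its conditional second moment is at most $2H_{i,t}$. Hence

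$$\mathbb E_0\sum_tr_t^2\le2\delta_i,\qquad\mathbb E_0\Big|\sum_tr_t\Big|\le\delta_i+\sqrt{2\delta_i}.$$

By Markov's inequality, both $\sum_tr_t^2\le\frac14$ and $|\sum_tr_t|\le\frac14$ hold, except with probability at most $12\delta_i+4\sqrt{2\delta_i}<\frac14$. On this event, $|r_t|\le\frac12$ and $\log(1+r_t)\ge r_t-r_t^2$. The likelihood ratio $\prod_t(1+r_t)^2$ is then at least $1/e$. It follows that

$$\mathbb P_i(E_i)\ge\frac1e\Big(\frac12-\frac14\Big)=\frac1{4e}.$$

On $E_i$ the regret under $f_i$ is at least $n\varepsilon/2$. Its expectation is therefore at least $n\varepsilon/(8e)\ge n\varepsilon/22$. ∎

The same bound holds with independent Gaussian noise. The adversary above uses only the actions and its own randomness, and a learner in the noiseless problem could add the noise itself.

## 6. Conclusion

For convex, time-invariant classes that admit perturbations at the noise level, the cost of adversarial confounding is determined by one number, the volume per round. One learner attains this cost for all classes at once, and its guarantee extends to non-convex classes.

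Several questions remain open. We have not removed the logarithmic factors in Corollary 2, and we do not claim that the dependence on a general kernel is optimal. The lower bound uses an adversary that reacts to past actions, so it does not characterize the oblivious case. The upper bound uses noise whose law does not depend on the action.
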